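# Lower bounds for phase retrieval via randomized block Kaczmarz with heavy ball momentum: exponentially many traps above 2n measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the number of measurements can be lowered for randomized block Kaczmarz with heavy ball momentum (RBK-HB). The model is complex Gaussian phase retrieval in dimension $n$ with $m=2n-1+d$ noiseless measurements, $d\ge1$. All results hold with high probability, and $c$ denotes a small absolute constant. For $d\le cn$, the amplitude loss has exponentially many well separated spurious local minima, and its minimum outside a fixed neighbourhood of the solutions is $\exp(-\Theta(n/d))$. For $d\le cn/\ln n$, no signal-independent choice of block size, relaxation and momentum gives a global mean-square convergence estimate with time scale below $\exp(cn/d)$. In the same range, for the Kaczmarz method and for RBK-HB with small momentum, the expected recovery time from a Gaussian initial point is at least $\exp(\exp(cn/d))$.

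**Keywords:** Phase retrieval; randomized block Kaczmarz; heavy ball momentum; spurious local minima; lower bounds.

## 1. Introduction

In phase retrieval, a signal $x\in\mathbb C^n$ has to be found, up to a global phase, from the intensities

$$y_i=|a_i^*x|^2,\qquad i=1,\dots,m.$$

Write $A$ for the matrix with rows $a_i^*$, and $b=|Ax|$. The signal has $2n-1$ real degrees of freedom, so there are $d=m-2n+1$ surplus equations. For generic $A$ and $x$, one surplus equation gives uniqueness [1].

In [2], the Kaczmarz method is adapted to this problem. Its local linear convergence for $m\ge Cn$ is proved in [3] for real signals and in [4,5] for complex signals. In [6], Duan, Zhang, Zhang and Wang add block averaging and momentum, and prove local linear convergence of the resulting RBK-HB method under a restricted strong convexity assumption. Their experiments, which start at $m=2n$, indicate that RBK-HB needs fewer measurements and depends less on the initial point.

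We ask whether tuning can take both advantages to the limit, giving fast convergence from every initial point as soon as the solution is unique. It cannot. Slightly above $2n$ measurements there are exponentially many distant points that fit the data up to an error $e^{-cn/d}$, and each has the same joint law with $A$ as the signal. The local conditioning is only polynomial, so these points attract the iteration just as the signal does.

## 2. The RBK-HB method near the uniqueness threshold

As in the experiments of [6], up to scaling, $a_i\sim\mathcal{CN}(0,I_n)$ and $x\sim\mathcal{CN}(0,I_n/n)$ are independent. We write $\langle w,z\rangle=\operatorname{Re}(w^*z)$, $\operatorname{dist}(w,z)=\min_\theta\|w-e^{\mathrm i\theta}z\|$ and $\operatorname{ph}(t)=t/|t|$, with $\operatorname{ph}(0)=1$. The Kaczmarz correction for row $i$ is

$$g_i(w)=\frac{|a_i^*w|-b_i}{\|a_i\|^2}\operatorname{ph}(a_i^*w)\,a_i .$$

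**Algorithm 1** RBK-HB [6]

**Input:** $x_{-1}=x_0$, block size $\eta\ge1$, relaxation $\alpha>0$, momentum $\beta\in[0,1)$

**For** $k=0,1,\dots$ **do**

draw a block $\gamma_k$ of $\eta$ indices uniformly (with or without repetition), independently of the past

$x_{k+1}=x_k-\frac{\alpha}{\eta}\sum_{i\in\gamma_k}g_i(x_k)+\beta(x_k-x_{k-1})$

**End for**

This is a stochastic heavy ball method for the amplitude loss

$$f(w)=\frac1m\sum_{i=1}^m\frac{n}{\|a_i\|^2}\big(|a_i^*w|-b_i\big)^2,$$

which is $n$ times the loss of [6].

Related losses have no spurious minima when $m/n$ is sufficiently large [7,8]. In the other direction, stagnation points of alternating projections are observed numerically in [9], and sharp spurious minima of a different nonsmooth loss are exhibited in [10]. In [11], expected numbers of critical points are computed for a smooth real loss; such first moments bound the typical number only from above.

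The closest work is [12], which determines the asymptotic mutual information of our model. It places the recovery threshold at $m/n=2$, and finds numerically that approximate message passing needs $m/n\approx2.027$. This gap suggests the phenomenon studied here, but does not by itself yield local minima or running time bounds for Kaczmarz methods. We know of no earlier proof that the complex Gaussian amplitude loss typically has exponentially many spurious minima at a ratio $m/n>2$.

## 3. Main Lower Bound Results

The letters $c,C$ denote positive absolute constants that may change. The absolute constants $c_0,\rho,\epsilon_0>0$ are fixed in the proofs, with $\epsilon_0$ chosen last. Put

$$\epsilon=d/n,\qquad \sigma=e^{-c_0n/d}.$$

**Theorem 1** Assume $1\le d\le\epsilon_0n$. With probability at least $1-C/n$ over $(A,x)$, the following hold.

(a) The loss $f$ has at least $e^{cn}$ local minimizers with $f\le32\sigma^2$, at distance at least $\rho$ from $x$ and from one another.

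(b) Every $w$ with $\operatorname{dist}(w,x)\ge\rho$ satisfies $f(w)\ge e^{-Cn/d}$.

(c) Let $\gamma_k=\{1,\dots,m\}$ and $\alpha\le n(1-\beta)/8$. Each minimizer in (a) has a neighbourhood of initial points for which $\operatorname{dist}(x_k,x)\ge\rho$ for all $k$.

Part (b) shows that the exponent $n/d$ in (a) has the right order. For random blocks we assume

$$1\le d\le\frac{c_0n}{240\ln n},\qquad\text{so that }\sigma\le n^{-240}.\tag{1}$$

Probabilities and expectations involving the iterates are conditional on $(A,x)$.

**Theorem 2** Assume (1) and let $T=\lfloor\sigma^{-1/8}\rfloor$. Let $\alpha,\beta,\eta$ be arbitrary functions of $n,m$ and $A$. With probability at least $1-C/n$ over $(A,x)$, at least one of the following holds.

(i) The method is slow near the signal:
$$\limsup_{x_0\to x}\ \|x_0-x\|^{-2}\sum_{k\ge0}\mathbb E\operatorname{dist}^2(x_k,x)>T.$$

(ii) There are at least $e^{cn}$ disjoint balls of radius $\sigma$ such that, for every $x_0$ in them,
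$$\mathbb P\{\operatorname{dist}(x_k,x)\ge\rho\text{ for all }k\le T\}\ge1-1/T.$$

On this event, any estimate $\mathbb E\operatorname{dist}^2(x_k,x)\le Kq^k\|x_0-x\|^2$, with $0<q<1$ and valid for all $k$ and $x_0$, has $K/(1-q)\ge cT$.

If the parameters are fixed with $\alpha<2\eta(1-\beta)$ and $n$ is sufficiently large, then (ii) holds with probability at least $1-C/n$.

**Theorem 3** Assume (1). Fix $\alpha,\beta$ with $\alpha(1+\beta)<2(1-\beta)^2$, let $\eta$ be arbitrary, and let $n$ be sufficiently large. With probability at least $1-C/n$ over $(A,x)$, an independent initial point $x_0\sim\mathcal{CN}(0,I_n)$ gives

$$\mathbb E\min\{k:\operatorname{dist}(x_k,x)<\rho\}\ \ge\ \exp\big(e^{c_0n/(4d)}\big).$$

In the proofs we may assume that $n$ is large and $m\le3n$. Set $\Delta(w,z)=\big\||Aw|-|Az|\big\|/\sqrt m$. By standard Gaussian estimates (see [9, Proposition 3.5] for the singular values), with probability at least $1-Ce^{-cn}$,

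$$\tfrac n2\le\|a_i\|^2\le2n,\qquad \tfrac14\sqrt m\,\|h\|\le\|Ah\|\le2\sqrt m\,\|h\|\quad\text{for all }i,h.\tag{2}$$

Under (2), $\frac12\Delta(w,x)^2\le f(w)\le2\Delta(w,x)^2$. We also use three published facts.

**(F1)** (Correlation of Gaussian envelopes [13].) For unit vectors $w,z$ and $a\sim\mathcal{CN}(0,I_n)$,
$$\mathbb E|a^*w||a^*z|=\frac\pi4\sum_{k\ge0}\binom{1/2}{k}^2|w^*z|^{2k}.$$

**(F2)** (I-MMSE identity [14].) Let $D$ be side information, let $x'\sim\mathcal{CN}(0,I_n/n)$ be independent of $(x,D)$, and put $W_\nu=\sqrt\nu\,x+x'$. Then
$$\frac{\partial}{\partial\nu}I(x;D,W_\nu)=n\,\mathbb E\|x-\mathbb E[x\mid D,W_\nu]\|^2 .$$

**(F3)** ([15, Proposition A.3].) Let $G$ be a real standard Gaussian $m'\times n'$ matrix with $m'\ge n'\ge2$, and put $l=m'-n'+1$. Then $\mathbb P\{s_{\min}(G)\le t\}\le(et\sqrt{m'}/l)^l$.

We need four lemmas. The first records a logarithmic singularity of the expected loss, which is the source of the traps.

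**Lemma 1** There are absolute constants $\kappa,u>0$ with $\ln(2\kappa)+3u<0$ such that, for all unit vectors $w,z$,

$$\mathbb E\big(|a^*w|-|a^*z|\big)^2\le\kappa\,(1-|w^*z|^2+u^2).$$

***Proof 3.1.*** With $p=1-|w^*z|^2$, (F1) shows that the left side is

$$\phi(p)=2-\frac\pi2\sum_{k\ge0}\binom{1/2}{k}^2(1-p)^k .$$

This function is concave on $[0,1]$. Gauss's summation formula gives $\phi(0)=0$ and $\phi'(0)=1/2$. Since $\binom{1/2}{k}^2\sim1/(4\pi k^3)$, we have $-\phi''(p)\sim\frac18\ln(1/p)$ as $p\to0$.

Bound $\phi$ by its tangent at $t$, so that $\kappa=\phi'(t)$ and $\kappa u^2=\phi(t)-t\phi'(t)=\int_0^tp|\phi''(p)|\,dp$. As $t\to0$,

$$\ln(2\kappa)\sim-\tfrac14t\ln(1/t),\qquad u=O\big(t\sqrt{\ln(1/t)}\big).$$

A sufficiently small $t$ proves the lemma. ∎

Define $c_1>0$ by $4c_1=-\ln(2\kappa)-3u$, and put $s_0^2=\kappa u^2/2$. For the analysis only, we add noise $\xi\sim\mathcal N(0,I_m)$ to the amplitudes. The density of $b+s\xi$ given $A$ is

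$$p_s(y\mid A)=\int\varphi_s(y-|Az|)\,\psi(z)\,dz,$$

where $\varphi_s$ is the density of $s\xi$ and $\psi(z)=(n/\pi)^ne^{-n\|z\|^2}$ is that of $x$. If $z$ is drawn from the posterior law of $x$ given $(A,Y)$, where $Y=b+s\xi$, then $(A,Y,z)$ and $(A,Y,x)$ have the same law.

**Lemma 2** If $d\le\epsilon_0n$ and $0<s\le s_0$, then with probability at least $1-C/n$,

$$p_s(b+s\xi\mid A)\ge\pi^{-n}e^{c_1n}.$$

The proof uses a one-sided interpolation in the manner of Guerra [16]. Exact asymptotic formulas are obtained by finer interpolations in [12,17].

***Proof 3.2.*** *Step 1: the mean for $s=s_0$.* Take an infinite sequence of independent rows, and put $Y_i=|a_i^*x|+s_0\xi_i$ and $D_j=(a_i,Y_i)_{i\le j}$. Define

$$F_j(\nu)=I(x;D_j,W_\nu),\qquad M_j(\nu)=\mathbb E\|x-\mathbb E[x\mid D_j,W_\nu]\|^2\le1.$$

Then $F_0(\nu)=n\ln(1+\nu)$, and $F_j'=nM_j$ by (F2).

Let $w$ be a unit vector, determined by $(D_j,W_\nu)$, whose complex span contains $\mathbb E[x\mid D_j,W_\nu]$. Then $\mathbb E(\|x\|^2-|w^*x|^2)\le M_j$. Apply Lemma 1 to $w$ and $x/\|x\|$, and use $\mathbb E(\|x\|^2-1)^2=1/n$. This gives

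$$\mathbb E\big(Y_{j+1}-|a_{j+1}^*w|\big)^2\le\kappa(M_j+u^2)+s_0^2+Cn^{-1/2}\le\kappa(M_j+2u^2).$$

A Gaussian maximizes entropy for a given second moment. Together with $\ln t\le\ln u+t/u-1$, this yields

$$0\le F_{j+1}-F_j\le\frac12\ln\frac{\kappa(M_j+2u^2)}{s_0^2}\le B+\frac{M_j}{2u},\qquad B=\frac12\ln\frac{\kappa u}{es_0^2}+u.\tag{3}$$

Let $\Pi_\lambda$ be Poisson with mean $\lambda\in[0,2n]$, and set $\Phi(\lambda)=\mathbb EF_{\Pi_\lambda}\big(\frac{2n-\lambda}{2nu}\big)$. The increments and derivatives of $F_j$ are bounded uniformly in $j$, so we may differentiate termwise:

$$\Phi'(\lambda)=\mathbb E\Big[F_{\Pi_\lambda+1}-F_{\Pi_\lambda}-\frac{M_{\Pi_\lambda}}{2u}\Big]\le B.$$

Hence

$$\Phi(2n)\le n\ln(1+1/u)+2nB\le n\Big(\ln\frac{\kappa}{es_0^2}+3u\Big).$$

By (3) and $\mathbb E|\Pi_{2n}-m|\le d+\sqrt{2n}$, we have $F_m(0)\le\Phi(2n)+C(d+\sqrt n)$. Thus $L=\ln p_{s_0}(b+s_0\xi\mid A)$ satisfies

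$$-\mathbb EL=F_m(0)+\frac m2\ln(2\pi es_0^2)\le n(\ln\pi-4c_1)+C(d+\sqrt n)\le n(\ln\pi-3c_1),$$

provided $\epsilon_0$ is small.

*Step 2: concentration.* Put $\ell(y,A)=\ln p_{s_0}(y\mid A)$, and let $\mathbb E_z$ denote the posterior average. Differentiation gives

$$\|\nabla_y\ell\|\le s_0^{-2}\,\mathbb E_z\big\|y-|Az|\big\|,\qquad \|\nabla_A\ell\|_F\le s_0^{-2}\,\mathbb E_z\big[\big\|y-|Az|\big\|\,\|z\|\big].$$

Evaluate these at $y=Y$. By Jensen's inequality and the equality in law noted above, both gradients have fourth moments at most $Cn^2$. As a locally Lipschitz function of $(A,\xi,\sqrt n\,x)$, the variable $L$ has gradient norm at most

$$\|\nabla_A\ell\|_F+\big(\|x\|+s_0+\|A\|/\sqrt n\big)\|\nabla_y\ell\|.$$

The Gaussian Poincaré and Cauchy–Schwarz inequalities give $\operatorname{Var}L\le Cn$. Therefore $L\ge-n\ln\pi+2c_1n$ with probability at least $1-C/n$.

*Step 3: smaller noise.* Let $Y=b+s\xi$, and let $\xi'\sim\mathcal N(0,(s_0^2-s^2)I_m)$ be independent. Conditionally on $(A,\xi')$, the ratio $p_{s_0}(Y+\xi'\mid A)/p_s(Y\mid A)$ has mean one. It therefore exceeds $e^{c_1n}$ with probability at most $e^{-c_1n}$. Applying Step 2 to $Y+\xi'$ finishes the proof. ∎

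A small neighbourhood of the signal contributes only about $\pi^{-n}$ to this density, so most of the posterior mass must lie elsewhere. Let $Y=b+\sigma\xi$ and $z_0=x$. Given $(A,Y)$, draw $z_1,\dots,z_N$ from the posterior, independently of one another and of $x$. Then $z_0,\dots,z_N$ are exchangeable given $(A,Y)$. Transferring properties of a planted point to sampled points in this way is a form of the planting trick [18].

**Lemma 3** There are $c_0,c_2,\rho>0$ with the following property. If $d\le\epsilon_0n$ and $N=\lceil e^{c_2n}\rceil$, then with probability at least $1-C/n$,

$$\operatorname{dist}(z_i,z_j)>3\rho\quad\text{and}\quad\Delta(z_i,x)\le4\sigma\qquad\text{for all distinct }i,j\in\{0,\dots,N\}.$$

***Proof 3.3.*** For $g\sim\mathcal{CN}(0,1)$ and $\nu\ge0$, the variable $|\nu+g|$ has the Rice density

$$2re^{-(r-\nu)^2}\,e^{-2r\nu}I_0(2r\nu),\qquad r\ge0.$$

Let $R(\nu)$ be its supremum. We have $e^{-s}I_0(s)\le\min\{1,Cs^{-1/2}\}$, and $e^{-s}I_0(s)\sim(2\pi s)^{-1/2}$ as $s\to\infty$. Hence $R$ is bounded, and $R(\nu)\to\pi^{-1/2}$ as $\nu\to\infty$.

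Fix $x$. Write $z=\zeta x/\|x\|+z_\perp$ with $x^*z_\perp=0$, and put $t=\|z_\perp\|$. Conditioning on $a^*x$ shows that the density of $|a^*z|-|a^*x|$ is at most

$$t^{-1}\,\mathbb ER(|\zeta||g|/t)\le C/t.\tag{4}$$

Take $c_0=c_1/16$. By dominated convergence, we can choose $\rho\le\min\{1/8,c_1/32\}$ so that the left side of (4) is at most $e^{c_1/8}/(\sqrt\pi\,t)$ whenever $|\zeta|\ge1/2$ and $t\le3\rho$.

Suppose $|\|x\|-1|\le\rho$ and $\operatorname{dist}(z,x)\le3\rho$. Then $t\le3\rho$, $1/2\le|\zeta|\le2$ and $\psi(z)\le(n/\pi)^ne^{-n+8\rho n}$. The quantity $\mathbb E_{A,\xi}\,\varphi_\sigma(Y-|Az|)$ is the $m$-th power of the density at zero of $|a^*x|-|a^*z|+\sqrt2\sigma\xi_1$. Bound $d+3$ of its factors by $1/\sigma$, and the other $2n-4$ by $e^{c_1/8}/(\sqrt\pi\,t)$. We have

$$\int_{\|z_\perp\|\le1}\|z_\perp\|^{-(2n-4)}\,dz_\perp=\frac{\pi^{n-1}}{(n-2)!},\qquad \frac{n^ne^{-n}}{(n-2)!}\le n^2,\qquad\sigma^{-(d+3)}\le e^{4c_0n}.$$

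It follows that

$$\mathbb E_{A,\xi}\int_{\operatorname{dist}(z,x)\le3\rho}\varphi_\sigma(Y-|Az|)\,\psi(z)\,dz\le Cn^2\pi^{-n}e^{3c_1n/4}.$$

Let $\mathcal E$ be the event of Lemma 2 with $s=\sigma$, which is allowed for small $\epsilon_0$. Bayes' formula gives

$$\mathbb P\{\mathcal E,\ |\|z_0\|-1|\le\rho,\ \operatorname{dist}(z_1,z_0)\le3\rho\}\le Cn^2e^{-c_1n/4}.$$

Since $\mathcal E$ depends only on $(A,Y)$, the same bound holds for every pair of indices. Moreover, each $z_i$ satisfies $|\|z_i\|-1|\le\rho$ and $\|Y-|Az_i|\|\le2\sigma\sqrt m$ except with probability $Ce^{-cn}$, because $z_0$ does. A union bound with small $c_2$ proves the lemma. ∎

We next describe the local geometry. For $z\ne0$, put

$$S_z=\{h:\operatorname{Im}(z^*h)=0\},\qquad\tilde a_i=\operatorname{ph}(a_i^*z)\frac{a_i}{\|a_i\|},\qquad H_kh=\frac1\eta\sum_{i\in\gamma_k}\langle\tilde a_i,h\rangle\tilde a_i,\qquad H=\mathbb E_{\gamma_k}H_k.$$

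Each $\tilde a_i$ lies in $S_z$. Thus the real-linear operators $0\preceq H_k\preceq I$ map into $S_z$ and vanish on its orthogonal complement $\mathbb R\,\mathrm iz$. Call $z$ *regular* if $1/2\le\|z\|\le2$ and

$$\Delta(w,z)\ge\tfrac12\epsilon^5\operatorname{dist}(w,z)\quad\text{whenever }\operatorname{dist}(w,z)\le\epsilon^9,\tag{5}$$

$$\min_i|a_i^*z|\ge1/n,\qquad\langle h,Hh\rangle\ge n^{-12}\|h\|^2\quad\text{for }h\in S_z.\tag{6}$$

Regularity does not depend on the global phase of $z$.

**Lemma 4** If $d\le\epsilon_0n$, then $x$ is regular with probability at least $1-C/n$.

***Proof 3.4.*** Condition on $x$ with $1/2\le\|x\|\le2$. Note that $\epsilon^d\le1/n$, because $(d/n)^d$ decreases on $1\le d\le n/e$.

Define $J:S_x\to\mathbb R^m$ by $(Jh)_i=\|a_i\|\langle\tilde a_i,h\rangle$. Delete $\lfloor d/2\rfloor$ specified rows, leaving $m'$ rows. Use an orthonormal basis of $S_x$ that starts with $x/\|x\|$. The first column of $\sqrt2J$ then has squared norm $\chi^2_{2m'}$, and the other columns are standard Gaussian and independent of it.

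The law of the singular values depends on the first column only through its norm. Lengthening that column cannot decrease $s_{\min}$, and $\chi^2_{2m'}$ dominates $\chi^2_{m'}$. So (F3) applies with $l>d/2$, and $s_{\min}\le\epsilon^5\sqrt m$ for the reduced $J$ has probability at most $(24\epsilon^4)^{d/2}$. There are at most $(17/\epsilon)^{d/2}$ choices of rows. Except with probability $\epsilon^d$, therefore,

$$\text{after deleting any set of at most }d/2\text{ rows, }J\text{ has }s_{\min}\ge\epsilon^5\sqrt m.\tag{7}$$

Next, $\mathbb P\{|a_i^*x|\le t\}\le4t^2$. This gives the first part of (6) except with probability $12/n$. The second part follows from (2) and (7), since $\epsilon^{10}/(2n)\ge n^{-12}$.

Put $j=\lfloor d/4\rfloor+1$. The probability that at least $j$ rows have $|a_i^*x|\le\epsilon^3$ is at most $(4em\epsilon^6/j)^j\le\epsilon^{4j}\le\epsilon^d$. Exclude this event too.

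For (5), rotate $w$ so that $h=w-x\in S_x$ and $\|h\|=\operatorname{dist}(w,x)\le\epsilon^9$. By (2), at most $16m\epsilon^2\le d/4$ rows have $|a_i^*h|>\epsilon^8/2$. Outside a set of at most $d/2$ rows we therefore have

$$0\le|a_i^*w|-|a_i^*x|-(Jh)_i\le\frac{|a_i^*h|^2}{2|a_i^*x|}\le\frac{\epsilon^5}4|a_i^*h|.\tag{8}$$

The first two inequalities hold for all $h$, by convexity and by $\sqrt{1+t}\le1+t/2$. Combining (2), (7) and (8) gives (5). ∎

From now on we work on the events of (2) and of Lemmas 3 and 4. Each $(A,z_i)$ has the law of $(A,x)$. By Markov's inequality, at least half of $z_1,\dots,z_N$ are regular except with probability $C/n$, and we assume this as well.

***Proof 3.5 (Theorem 1).*** Choose $\epsilon_0$ so that $31\sigma<\epsilon^{14}$ and $\epsilon^9\le\rho$ for all $\epsilon\le\epsilon_0$. Let $z=z_i$ be regular, with $i\ge1$. If $\operatorname{dist}(w,z)\le\epsilon^9$ and $f(w)\le50\sigma^2$, then $\Delta(w,z)\le14\sigma$, and (5) gives

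$$\operatorname{dist}(w,z)\le28\sigma\epsilon^{-5}<\epsilon^9-3\sigma.\tag{9}$$

(a) We have $f(z)\le32\sigma^2$. By (9), the minimum of $f$ over the compact set $\{\operatorname{dist}(\cdot,z)\le\epsilon^9\}$ is attained in its interior. Lemma 3 gives the separation of these minimizers.

(b) Let $\delta=e^{-C_1n/d}$ with $C_1$ large. Suppose that $\Delta(w,x)\le\delta$ and $\operatorname{dist}(w,x)\ge\rho$. Rotate $w$ so that $w=\zeta x/\|x\|+w_\perp$ with $\zeta\ge0$. By (2), $\|w\|\le20$ and

$$\delta\ge\tfrac14\big|\zeta-\|x\|\big|-2\|w_\perp\|,$$

which forces $\|w_\perp\|\ge\rho/20$. The set $\{w\in S_x:\|w\|\le20,\ \|w_\perp\|\ge\rho/20\}$ has a $\delta$-net of size at most $(60/\delta)^{2n-1}$, chosen independently of $A$. Some net point $w'$ must satisfy $\Delta(w',x)\le3\delta$.

By (4) and the volume of a Euclidean ball, each net point does so with probability at most $(C\delta)^m$. The total probability is at most $C^n\delta^d\le e^{-n}$.

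(c) Put $v_k=x_k-x_{k-1}$ and $\bar g=\frac1m\sum_ig_i$. The inequality $(|t+t'|-b_i)^2\le|t+t'-b_i\operatorname{ph}(t)|^2$ and (2) give

$$f(w+h)\le f(w)+2n\langle\bar g(w),h\rangle+8\|h\|^2 .$$

Substitute $\alpha\bar g(x_k)=\beta v_k-v_{k+1}$ and use $8\le n(1-\beta)/\alpha$. Then

$$f(x_{k+1})+\frac n\alpha\|v_{k+1}\|^2\le f(x_k)+\frac{\beta n}\alpha\|v_k\|^2 .$$

Start in the open set $\{\operatorname{dist}(\cdot,z)<\epsilon^9,\ f<50\sigma^2\}$. Then $f(x_k)\le50\sigma^2$ and $\|v_k\|\le3\sigma$ for all $k$. By (9) and induction, $\operatorname{dist}(x_k,z)<\epsilon^9$ for all $k$. ∎

For the remaining proofs we linearize at a regular $z\in\{z_0,\dots,z_N\}$. Use the first two inequalities of (8) at $z$, together with $|\operatorname{ph}(t)-\operatorname{ph}(t')|\le2|t-t'|/|t'|$. For every $h$, they give

$$\|g_i(z+h)-\langle\tilde a_i,h\rangle\tilde a_i\|\le\frac{\big||a_i^*z|-b_i\big|}{\|a_i\|}+\frac{5|a_i^*h|^2}{2|a_i^*z|\,\|a_i\|}\le10\sigma+n^2\|h\|^2.\tag{10}$$

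Thus $e_k=x_k-z$ obeys

$$e_{k+1}=e_k-\alpha(H_ke_k+r_k)+\beta(e_k-e_{k-1}),\qquad\|r_k\|\le10\sigma+n^2\|e_k\|^2 .\tag{11}$$

The *linear recursion* is (11) with $r_k=0$.

We also use the standard shifted variable for heavy ball methods [19]. Put $\mu=\beta/(1-\beta)$ and $\omega=\alpha/(1-\beta)$. For $\lambda>0$, define

$$v_k=e_k-e_{k-1},\qquad p_k=e_k+\mu v_k,\qquad V_k=\|p_k\|^2+\frac{\lambda}{1-\beta}\|v_k\|^2 .$$

With $G_k=H_ke_k+r_k$, we have $p_{k+1}=p_k-\omega G_k$ and $v_{k+1}=\beta v_k-(1-\beta)\omega G_k$. Convexity of the squared norm gives

$$V_{k+1}\le V_k-2\omega\langle e_k,G_k\rangle-2\omega\mu\langle v_k,G_k\rangle+\omega^2(1+\lambda)\|G_k\|^2-\lambda\|v_k\|^2.\tag{12}$$

Below, $c',C'$ are positive constants that may depend on the parameters held fixed. If $p_k\in S_z$, then (6) implies

$$\langle e_k,He_k\rangle+\|v_k\|^2\ge c'n^{-12}V_k.\tag{13}$$

***Proof 3.6 (Theorem 2).*** Call $z$ *attracting* if it is regular and, for every $h\in S_z$, the linear recursion with $e_0=e_{-1}=h$ satisfies $\sum_k\mathbb E\|e_k\|^2\le T\|h\|^2$. This property depends only on $(A,z)$.

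*Step 1: the signal is not the only attracting point.* Suppose that (i) fails, and take $x_0=x+th$ with $h\in S_x$. At $z=x$ the term $10\sigma$ in (10) is absent. Hence, for each $k$, we have $x_k=x+te_k+O(t^2)$, where $e_k\in S_x$ solves the linear recursion from $h$. So $\operatorname{dist}(x_k,x)/t\to\|e_k\|$ as $t\downarrow0$, and Fatou's lemma shows that $x$ is attracting.

Let $Z$ count the attracting points among $z_0,\dots,z_N$. By exchangeability, in the unconditioned probability space,

$$\mathbb P\{z_0\text{ is attracting},\ Z\le\sqrt N\}=\mathbb E\Big[\frac Z{N+1}\mathbf 1_{\{Z\le\sqrt N\}}\Big]\le N^{-1/2}.$$

It remains to show that the ball of radius $\sigma$ around an attracting $z=z_i$, $i\ge1$, has the property in (ii).

*Step 2: the response to a perturbation.* For the linear recursion started at $(e_0,e_{-1})$, define the seminorm $Q(e_0,e_{-1})=(\sum_{k=0}^T\mathbb E\|e_k\|^2)^{1/2}$.

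Let $h\in S_z$. Then $Q(h,h)\le\sqrt T\|h\|$. The mean state after one step is $(h-\alpha Hh,h)$, so Jensen's inequality gives $Q(h-\alpha Hh,h)\le\sqrt T\|h\|$. Subtracting and using (6), we obtain

$$Q(\alpha h,0)\le2n^{12}\sqrt T\,\|h\|\quad(h\in S_z),\qquad\text{and in particular }\alpha\le2n^{12}\sqrt T.$$

For $h\in\mathbb R\,\mathrm iz$, the solution from $(h,h)$ is constant, and the solution from $(h,0)$ is $(1+\beta+\dots+\beta^k)h$. The two orthogonal components evolve separately. Hence, for all $h\in\mathbb C^n$,

$$Q(h,h)\le\sqrt{2T}\,\|h\|,\qquad Q(\alpha h,0)\le6n^{12}T^2\|h\|.\tag{14}$$

*Step 3: confinement.* Let $\|e_0\|\le\sigma$ and $\tau=\min\{k:\|e_k\|>\sqrt\sigma\}$. Let $\hat e_k$ solve (11) with the forcing $r_k\mathbf 1_{\{k<\tau\}}$, so that $\hat e_k=e_k$ for $k\le\tau$. Each forcing term has norm at most $11n^2\sigma$ and is independent of the later blocks. Superposition, Minkowski's inequality and (14) give

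$$\Big(\sum_{k\le T}\mathbb E\|\hat e_k\|^2\Big)^{1/2}\le\sqrt{2T}\,\sigma+66n^{14}T^3\sigma\le70n^{14}T^3\sigma .$$

By Markov's inequality and (1), $\mathbb P\{\tau\le T\}\le4900n^{28}T^6\sigma\le1/T$. Since $\operatorname{dist}(z,x)>3\rho$, this proves (ii).

To bound $K/(1-q)$, sum the proposed estimate over $k$. In case (i) this gives $K/(1-q)>T$. In case (ii), $\|x_0-x\|\le5$, so $K/(1-q)\ge\rho^2T/50$.

*Step 4: fixed parameters with $\omega<2\eta$.* By (2), $\|H\|\le8/n$. Therefore

$$\mathbb E\|H_ke\|^2\le\Big(\frac1\eta+\frac8n\Big)\langle e,He\rangle,\qquad|\langle v,He\rangle|\le\sqrt{2/n}\,\big(\|v\|^2+\langle e,He\rangle\big).$$

Choose $\lambda$ with $\omega(1+\lambda)<2\eta$. For the linear recursion in $S_z$ and large $n$, (12) and (13) give $\mathbb EV_{k+1}\le(1-c'n^{-12})\,\mathbb EV_k$. Thus $\sum_k\mathbb E\|e_k\|^2\le C'n^{12}\|h\|^2\le T\|h\|^2$. Every regular point is attracting, and (ii) follows. ∎

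***Proof 3.7 (Theorem 3).*** The hypothesis says that $\omega(1+2\mu)<2$. Choose $\lambda>\mu$ with $\omega(1+\mu+\lambda)<2$, and fix a regular $z=z_i$ with $i\ge1$. With $v_k=x_k-x_{k-1}$, we now use

$$V_k=\operatorname{dist}^2(x_k+\mu v_k,z)+\frac\lambda{1-\beta}\|v_k\|^2 .$$

Before $\gamma_k$ is drawn, rotate $z$ to the phase that attains this distance. Then $p_k\in S_z$, and (10)–(13) apply to this step. Optimizing the phase again can only decrease $V_{k+1}$.

Suppose that $V_k\le3\sigma$. Then $\|e_k\|,\|v_k\|\le C'\sqrt\sigma$ and $\|r_k\|\le C'n^2\sigma$. In (12), use

$$2\omega\mu|\langle v_k,G_k\rangle|\le\mu\|v_k\|^2+\mu\omega^2\|G_k\|^2,\qquad\|H_ke_k\|^2\le\langle e_k,H_ke_k\rangle.$$

For every block, we obtain

$$V_{k+1}\le V_k-U_k+C'n^2\sigma^{3/2},\qquad U_k=c'\big(\langle e_k,H_ke_k\rangle+\|v_k\|^2\big).$$

Here $0\le U_k\le C'V_k$, and by (13) the conditional mean of $U_k$ is at least $c'n^{-12}V_k$. After decreasing $c'$, it follows that $U_k\ge c'n^{-12}V_k$ with conditional probability at least $c'n^{-12}$.

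Put $\theta=n^{-15}\sigma^{-3/2}$. If $\sigma\le V_k\le3\sigma$, then $\theta U_k\ge1$ on that event, by (1). Hence

$$\mathbb E\big[e^{\theta(V_{k+1}-V_k)}\mid x_k,x_{k-1}\big]\le e^{C'n^{-13}}(1-c'n^{-12})\le1 .$$

If $V_k<\sigma$, then $V_{k+1}\le2\sigma$.

Let $\tau=\min\{k:V_k>3\sigma\}$, and suppose that $\|x_0-z\|\le\sqrt\sigma$. The two cases give $\mathbb Ee^{\theta V_{k\wedge\tau}}\le(k+1)e^{2\theta\sigma}$. Consequently

$$\mathbb P\{\tau\le k\}\le(k+1)e^{-\theta\sigma},\qquad\mathbb E\tau\ge e^{\theta\sigma}/8 .$$

Before time $\tau$ we have $\operatorname{dist}(x_k,x)\ge3\rho-C'\sqrt\sigma\ge\rho$.

Finally, the Gaussian initial point falls in this ball with probability at least $e^{-9}\sigma^n/n!\ge e^{-Cn^2}$. By (1), $\theta\sigma\ge n^{45}\sigma^{-1/4}$. The expected recovery time is therefore at least

$$\tfrac18\exp\big(n^{45}\sigma^{-1/4}-Cn^2\big)\ge\exp(\sigma^{-1/4}).\qquad∎$$

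## 4. Relation to the numerical experiments

### 4.1 The number of measurements.

In [6], the number of measurements needed for recovery is seen to depend on the iteration budget. Theorem 2 gives a limit on this trade-off for guarantees that cover all initial points. Among $m\ge2n$, a global estimate with $K/(1-q)\le n^p$ requires $m\ge2n+c_p\,n/\ln n$, for every signal-independent tuning. The settings $\alpha=1$ and $(\eta,\beta)=(1,0),(4,0.5),(8,0.9)$ all satisfy $\alpha<2\eta(1-\beta)$, so they fall under alternative (ii).

For full blocks, Theorem 1(c) gives permanent trapping up to $m=(2+c)n$. For random blocks we prove trapping only in the range (1), and its extension to $m=(2+c)n$ is left open. We have not computed the constants, and we make no prediction for the dimension $n=128$ used in [6].

### 4.2 The initial point.

For $\alpha=1$, Theorem 3 covers every block size and every $\beta<(5-\sqrt{17})/4\approx0.219$, including the Kaczmarz method. It bounds an expectation, and its proof uses rare initial points. It does not assert failure from a typical random start or from the spectral initialization. None of our results conflicts with local convergence near the signal.
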